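\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{lmodern}
\usepackage[T1]{fontenc}
\usepackage[a4paper,left=2.5cm,right=2.5cm,top=3cm,bottom=3cm]{geometry}

\newtheorem*{theorem}{Theorem}
\newtheorem*{corollary}{Corollary}

\begin{document}

\title{Consistency of the Symmetric Pair Matching Estimator: A Short Proof with Standardized Counts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Symmetric pair matching (SPM) estimates the effect of a transient exposure by letting exposed individuals serve as controls for one another. Because one individual may enter many pairs, the estimator is built from sums of dependent terms. Denz et al.\ (2026) proved its consistency by a case analysis of the covariances between pairs, followed by a localization argument for the logarithm. We give a shorter proof under the same assumptions. Once every count is divided by its mean, the estimation error is half the log-ratio of two averages with mean one. A single inequality, obtained by grouping factors by individual, shows that both averages converge to one. The same calculation yields an explicit finite-sample error bound and extends consistency to event rates that tend to zero.
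\end{abstract}

\section{Introduction}

Self-controlled designs, such as the self-controlled case series (Farrington 1995) and the case-crossover design (Maclure 1991), compare different periods in the life of one person. Stable personal characteristics cancel from such a comparison, but seasonal and secular trends do not. The symmetric pair matching (SPM) design of Denz et al.\ (2026) removes both. It pairs individuals who were exposed at different times and counts the events of each during the risk periods of both.
\par\medskip
The main theorem about this design states that its estimator is consistent even when individuals are re-used across pairs (Denz et al.\ 2026, appendix B.2). The original proof deals with two difficulties. The products of counts formed in different pairs are dependent, and their average expectations need not converge, so that the logarithm must be controlled around a moving point.
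\par\medskip
In this article we prove the theorem from one identity and one inequality. Standardizing the counts fixes the moving point at one. Grouping the counts by individual reduces all dependence to the second moment of a single count.
\par\medskip
We begin with the model and the earlier work. The complete proof follows in section~\ref{sec:proof}, after which we discuss what it requires. Two further consequences, neither of which is needed for the theorem, are given in the appendix.

\section{Background}

\subsection{Setting and Notation} \label{sec:setting}

We work in the setting of Denz et al.\ (2026, appendix B.1). There are $n$ individuals with exposure times $T_1,\ldots,T_n$, and all probabilities are conditional on these times. The event histories of different individuals are mutually independent. The risk period of individual $j$ is $[T_j,T_j+\tau]$, and $N_{ij}$ counts the events of individual $i$ in that period. Thus the \emph{first} index of a count identifies the individual it belongs to.
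\par\medskip
An ordered pair $(i,j)$ is \emph{valid} if $|T_i-T_j|>\tau$. Let $E_n$ be the set of all valid pairs, or any non-random subset of it. For pairs $a,b\in E_n$, write $|a\cap b|$ for the number of individuals they share, and let:
\begin{equation}
A_n=\{(a,b)\in E_n^2 : |a\cap b|=1\}.
\end{equation}
Equivalently, $((i,j),(k,l))\in E_n^2$ lies in $A_n$ when $|\{i,j,k,l\}|=3$.
\par\medskip
The \emph{relevant} counts are $N_{ii}$, $N_{jj}$, $N_{ij}$ and $N_{ji}$ for $(i,j)\in E_n$. Each relevant count $N_{ij}$ is Poisson distributed with mean:
\begin{equation} \label{eq:model}
\lambda_{ij}=\exp\big(\delta_i+\gamma_j+\theta\, I(i=j)\big).
\end{equation}
Here, $\delta_i$ is the effect of individual $i$ and $\gamma_j$ is the time effect of the $j$th risk period. Counts belonging to the same individual may be arbitrarily dependent.

\subsection{Target Estimand and Estimator}

The quantity of interest is the log rate ratio $\theta$. Its SPM estimator is:
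\begin{equation} \label{eq:estimator}
\hat\theta_n=\frac12\ln\left(\frac{\sum_{(i,j)\in E_n}N_{ii}N_{jj}}{\sum_{(i,j)\in E_n}N_{ij}N_{ji}}\right).
\end{equation}
If either sum is zero, we regard the error $|\hat\theta_n-\theta|$ as infinite. Consistency under this convention implies consistency under any other.

\subsection{Existing Proofs and Related Methods}

The only earlier proof known to us is that of Denz et al.\ (2026). It first obtains uniform bounds on the variances of the products in (\ref{eq:estimator}) from the moments of products of Poisson variables. It then treats covariances involving two, three and four individuals by separate arguments. Finally, it restricts to an event on which the averages stay away from zero, applies a Lipschitz bound for the logarithm there, and bounds the probability of the complement. We keep the cancellation of effects on which the design rests, and our proof is also a second moment argument.
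\par\medskip
Several related ideas are classical. Sorting terms by their overlap is the usual way to compute the variance of complete and incomplete U-statistics (Hoeffding 1948; Blom 1976). Ratios of summed cross-products go back to Mantel and Haenszel (1959), whose estimator is consistent with sparse data (Breslow 1981). Jochmans (2017) constructs moment conditions that are free of two-way multiplicative effects such as those in (\ref{eq:model}).
\par\medskip
Our key step is adapted from the theory of detection problems. There, the second moment of an average of products of independent variables with mean one is written as an exponential moment of the overlap of two index sets (Arias-Castro et al.\ 2008; see Addario-Berry et al.\ 2010, proof of Proposition 3.2). In SPM an individual may contribute different counts to different pairs, which turns this identity into an inequality. We prove it directly, so none of the cited results is needed below.

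\section{The Proposed Proof}

\subsection{How it Works}

Let $U_{ij}=N_{ij}/\lambda_{ij}$ be the ratio of observed to expected events. Consider, for example, the pairs $(1,2)$ and $(1,3)$, which share individual 1. Collecting the factors that belong to each individual gives:
\begin{equation}
E(U_{12}U_{21}\cdot U_{13}U_{31})=E(U_{12}U_{13})\,E(U_{21})\,E(U_{31})=E(U_{12}U_{13}).
\end{equation}
Individuals who appear once drop out. Each shared individual leaves one factor, which is at most the largest second moment of a standardized count. This rule applies equally to disjoint, overlapping and identical pairs, and to both sums in (\ref{eq:estimator}).

\subsection{Consistency} \label{sec:proof}

\begin{theorem}[Denz et al.\ 2026]
In the setting of section~\ref{sec:setting}, let all relevant means satisfy $0<c\le\lambda_{ij}\le C<\infty$, with $c$ and $C$ not depending on $n$. If
\begin{equation} \label{eq:conditions}
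\frac{1}{|E_n|}\longrightarrow0\qquad\text{and}\qquad\frac{|A_n|}{|E_n|^2}\longrightarrow0,
\end{equation}
then $\hat\theta_n-\theta\overset{p}{\longrightarrow}0$.
\end{theorem}

\begin{proof}
The variables $U_{ij}=N_{ij}/\lambda_{ij}$ have mean $1$ and second moment $1+1/\lambda_{ij}\le\kappa$, where $\kappa=1+1/c$. Give the pairs in $E_n$ weights $w_{ij}$ proportional to $\lambda_{ij}\lambda_{ji}$ and summing to one, so that $w_{ij}\le (C/c)^2/|E_n|$. By (\ref{eq:model}), $\lambda_{ii}\lambda_{jj}=e^{2\theta}\lambda_{ij}\lambda_{ji}$. Hence, whenever both sums are positive:
\begin{equation} \label{eq:identity}
\hat\theta_n-\theta=\frac12\ln\left(\frac{\sum_{(i,j)\in E_n}w_{ij}U_{ii}U_{jj}}{\sum_{(i,j)\in E_n}w_{ij}U_{ij}U_{ji}}\right).
\end{equation}
By continuity of $\ln(x/y)$ at $(1,1)$, it suffices to show that each sum tends to $1$ in probability.
\par\medskip
Write either sum as $S_n=\sum_{a\in E_n}w_aV_a$. The product $V_a$ has one factor from each member of $a$, so $E(V_a)=1$. In $V_aV_b$, group the factors by individual. The groups are independent, a single factor has mean $1$, and a group of two has mean at most $\kappa$, since $xy\le(x^2+y^2)/2$. Thus $E(V_aV_b)\le\kappa^{|a\cap b|}$, and:
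\begin{equation} \label{eq:bound}
E\big((S_n-1)^2\big)\le\sum_{a,b\in E_n}w_aw_b\big(\kappa^{|a\cap b|}-1\big)
\le\frac{C^4}{c^4}\cdot\frac{(\kappa-1)|A_n|+2(\kappa^2-1)|E_n|}{|E_n|^2},
\end{equation}
because $|a\cap b|=2$ only if $b$ is $a$ or its reverse. The right-hand side tends to $0$ by (\ref{eq:conditions}), so $S_n\to1$ in mean square and hence in probability.
\end{proof}

\subsection{Required Assumptions}

The original statement also lists the independence of $N_{ij}$ and $N_{ji}$. This follows from the independence of individuals, which Denz et al.\ (2026) assume in their appendix B.1 and use in their proof. The latter assumption cannot be omitted. If all pairs are valid, all means equal one, the counts with $i\ne j$ are independent and $N_{11}=\cdots=N_{nn}$, then the numerator in (\ref{eq:estimator}) vanishes with probability $e^{-1}$ for every $n$.
\par\medskip
The Poisson distribution entered only through $E(U_{ij}^2)\le\kappa$, and any finite constant $\kappa$ would do. This covers the extension in appendix B.4 of Denz et al.\ (2026), in which the Poisson assumption is replaced by a common bound $M$ on the variances of $N_{ii}N_{jj}$ and $N_{ij}N_{ji}$. Indeed, the second moments of the two factors of $V_a$ are each at least $1$, and their product is $E(V_a^2)\le1+M/c^4$. The proof therefore applies with $\kappa=1+M/c^4$.

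\section{Discussion}

We proved the consistency theorem for SPM without additional assumptions, using the identity (\ref{eq:identity}) and the inequality (\ref{eq:bound}). The second moment of one count replaces the moment bounds for products. One factorization replaces the three covariance arguments. The localization and the Lipschitz estimate are not needed, because both averages have the fixed limit one.
\par\medskip
The shorter argument also gives more. Its constants are explicit, which leads to an error bound for every sample size (appendix~\ref{app:finite}). Moreover, two pairs sharing one individual are charged only $\kappa-1=1/c$, whereas the Cauchy-Schwarz inequality applied to whole products would charge $\kappa^2-1$. This difference matters when events are rare, as they often are in vaccine safety studies (appendix~\ref{app:rare}).
\par\medskip
The error bound depends on the unknown rates and may be conservative when they vary widely, so it is not a substitute for a confidence interval. Like the original theorem, our result concerns one exposure per individual and does not describe the limiting distribution of the estimator.

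\section*{References}

\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{2pt}}
\item Addario-Berry, L., N. Broutin, L. Devroye, and G. Lugosi (2010). ``On Combinatorial Testing Problems''. In: \emph{The Annals of Statistics} 38.5, pp.~3063--3092.
\item Arias-Castro, E., E. J. Cand\`es, H. Helgason, and O. Zeitouni (2008). ``Searching for a Trail of Evidence in a Maze''. In: \emph{The Annals of Statistics} 36.4, pp.~1726--1757.
\item Blom, G. (1976). ``Some Properties of Incomplete U-Statistics''. In: \emph{Biometrika} 63.3, pp.~573--580.
\item Breslow, N. (1981). ``Odds Ratio Estimators when the Data are Sparse''. In: \emph{Biometrika} 68.1, pp.~73--84.
\item Denz, R., F. Saatkamp, K. Meiszl, and N. Timmesfeld (2026). \emph{The Symmetric Pair Matching Design: A Self-Controlled Method with Automatic Adjustment for Time Effects}. arXiv:2608.25979.
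\item Farrington, C. P. (1995). ``Relative Incidence Estimation from Case Series for Vaccine Safety Evaluation''. In: \emph{Biometrics} 51.1, pp.~228--235.
\item Hoeffding, W. (1948). ``A Class of Statistics with Asymptotically Normal Distribution''. In: \emph{The Annals of Mathematical Statistics} 19.3, pp.~293--325.
\item Jochmans, K. (2017). ``Two-Way Models for Gravity''. In: \emph{The Review of Economics and Statistics} 99.3, pp.~478--485.
\item Maclure, M. (1991). ``The Case-Crossover Design: A Method for Studying Transient Effects on the Risk of Acute Events''. In: \emph{American Journal of Epidemiology} 133.2, pp.~144--153.
\item Mantel, N. and W. Haenszel (1959). ``Statistical Aspects of the Analysis of Data from Retrospective Studies of Disease''. In: \emph{Journal of the National Cancer Institute} 22.4, pp.~719--748.
\end{list}

\appendix
\numberwithin{equation}{section}

\section{A Finite-Sample Bound} \label{app:finite}

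Inequality (\ref{eq:bound}) holds for every $n$ with $E_n\neq\emptyset$. Let $v_n$ denote its right-hand side.

\begin{corollary}[Error bound]
For every $\epsilon>0$:
\begin{equation} \label{eq:finite}
P\big(|\hat\theta_n-\theta|\ge\epsilon\big)\le\frac{2v_n}{\tanh^2(\epsilon)}.
\end{equation}
\end{corollary}

\begin{proof}
Let $t=\tanh(\epsilon)<1$. If both sums in (\ref{eq:identity}) lie in $(1-t,1+t)$, they are positive and $|\hat\theta_n-\theta|<\frac12\ln\frac{1+t}{1-t}=\epsilon$. By Chebyshev's inequality, each lies outside this interval with probability at most $v_n/t^2$.
\end{proof}

\section{Rare Events} \label{app:rare}

Since (\ref{eq:finite}) holds for each $n$ separately, the bounds on the means may change with $n$. When the means are comparable and a positive fraction of all pairs is used, this determines exactly how rare the events may be.

\begin{corollary}[Consistency with rare events]
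In the setting of section~\ref{sec:setting}, suppose that, for all large $n$, the relevant means satisfy $0<c_n\le\lambda_{ij}\le Kc_n$ and that $|E_n|\ge pn^2$, where $K$ and $p>0$ are fixed. Then $\hat\theta_n$ is consistent if and only if $nc_n\to\infty$.
\end{corollary}

\begin{proof}
A given pair shares exactly one individual with at most $4n$ ordered pairs, so $|A_n|\le4n|E_n|$. With $\kappa=1+1/c_n$, this gives:
\begin{equation}
v_n\le\frac{K^4}{p}\left(\frac{4}{nc_n}+\frac{4}{n^2c_n}+\frac{2}{(nc_n)^2}\right).
\end{equation}
If $nc_n\to\infty$, consistency follows from (\ref{eq:finite}). Otherwise $nc_n\le L$ along a subsequence, for some finite $L$. Along it, all relevant $N_{ii}$ vanish with probability at least $e^{-KL}$, and on this event there is no finite estimate.
\end{proof}

For comparison, suppose that all pairs are valid and used, and that all means equal $c_n\to0$. Each product in (\ref{eq:estimator}) then has mean $c_n^2$ and variance $c_n^2(1+2c_n)$. The variance bound of Denz et al.\ (2026), divided by the squared mean, is of order $1/(nc_n^2)$. It therefore tends to zero only under the stronger condition $nc_n^2\to\infty$.

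\end{document}
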